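\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[margin=1.1in]{geometry}
\usepackage{indentfirst}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{cor}{Corollary}
\newcommand{\nm}[1]{\lVert #1\rVert}

\begin{document}
\title{\bf A short recovery proof for weighted mixed $\ell_2/\ell_p$ minimization with $0<p\leq 1$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent
$\mathbf{Abstract}$: We give a short proof of the theorem of Zhou and Yu that the block $p$-restricted isometry property (RIP) implies robust recovery by weighted mixed $\ell_2/\ell_p$ minimization. We show that the lower RIP inequality extends to all vectors, with the same constant, once a tail term is added. The theorem then follows from H\"older's inequality and one substitution. The proof needs fewer hypotheses and gives smaller constants. It applies unchanged to arbitrary weights in $[0,1]$, and it also yields the weighted block $p$-null space property.\\
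$\mathbf{Keywords}$: Compressive sensing; Block sparsity; Restricted $p$-isometry; Weighted minimization.

\section{Introduction}
Compressive sensing \cite{crt,d,fr} deals with the estimation of a signal $x\in\mathbb{R}^N$ from data $y=Ax+e\in\mathbb{R}^m$, where $m$ is much smaller than $N$ and $\nm{e}_2\leq\varepsilon$. Its basic result is that $\ell_1$ minimization succeeds for nearly sparse $x$ when $A$ has the restricted isometry property (RIP). This result has been refined to exploit block structure \cite{em}, prior knowledge of the support \cite{fmsy,vl}, and nonconvex penalties \cite{cs}. The method studied here combines the three.

To describe the structure, split $x$ into consecutive blocks $x[1],\dots,x[n]$, whose lengths need not be equal. We call $x$ block $k$-sparse if at most $k$ of its blocks are nonzero. For $0<p\leq1$ we write $\nm{x}_{2,p}^p=\sum_i\nm{x[i]}_2^p$. For $T\subset\{1,\dots,n\}$, the vector $x_T$ is obtained by setting the blocks outside $T$ to zero.

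The prior knowledge is a set $\tilde T$ of blocks that are believed to be large. Given $\omega\in[0,1]$, one solves
\begin{align}
\min_z\ \sum_{i=1}^n w_i\nm{z[i]}_2^p\quad\text{subject to}\quad\nm{y-Az}_2\leq\varepsilon, \label{min}
\end{align}
with $w_i=\omega$ on $\tilde T$ and $w_i=1$ elsewhere. Zhou and Yu \cite[Theorem 1]{zy} proved an error bound for (\ref{min}) under the block $p$-RIP, extending the unweighted result of \cite{wwx}. Other noise constraints are treated in \cite{lzy}. Sharper conditions are available for the conventional RIP \cite{cg,gcn}, which is a different hypothesis on $A$.

The proof in \cite{zy}, like those in \cite{fmsy,nsw}, follows the plan of \cite{crt}. A cone constraint on the error is derived by splitting and regrouping index sets. The error is cut into a head and a tail, and each term of the cone constraint is compared with the head, which requires a restriction on the size of $\tilde T$. One then solves for the head, inserts the result in a second estimate for the tail, and adds the two bounds.

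Our proof replaces this plan by one inequality for the whole $\ell_2$ norm, namely (\ref{key}) below, in which neither the signal nor the weights appear. This has three consequences. First, the comparison with the head and its size restriction disappear, as do the two separate error bounds and their recombination. Second, the weights enter through a single use of H\"older's inequality, so their form is irrelevant. Third, each constant of \cite{zy} loses one of its two terms.

Several ingredients are known. We keep the sorting device of \cite{crt}, in the geometric mean form found in Sun \cite[(A.11)]{s}. Slack in this device has been exploited before, for example in \cite{cwx}. The closest precedent for (\ref{key}) that we know is \cite[Theorem 3.1]{s}, which bounds the whole norm under the conventional RIP, with different constants; see also the robust width property \cite{cm}. What we add is that the slack pays for the entire $\ell_2$ norm of the tail. Passing from the head to the whole vector therefore costs nothing, and this is why the full range of the condition in \cite{zy} is retained.

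Section 2 contains the recovery theorem and its complete proof. Section 3 treats arbitrary weights, and Section 4 derives the weighted block $p$-null space property (NSP). We conclude in Section 5.

\section{Block $p$-RIP}
The assumption on the matrix is expressed through the following constants.

\begin{definition}[\cite{cs,wwx,zy}]
Let $A\in\mathbb{R}^{m\times N}$ and $0<p\leq1$. The block $p$-restricted isometry constant $\delta_k$ is the least $\delta\geq0$ such that every block $k$-sparse vector $z$ satisfies
\begin{align*}
(1-\delta)\nm{z}_2^p\leq\nm{Az}_p^p\leq(1+\delta)\nm{z}_2^p.
\end{align*}
\end{definition}

Throughout, $k$ is a positive integer and $a>0$ is any number for which $ak$ is an integer. We abbreviate
\begin{align*}
q=1-p/2,\qquad L=1-\delta_{(a+1)k},\qquad U=1+\delta_{ak},
\end{align*}
and note that $L\leq U$.

\begin{theorem}
Let $y=Ax+e$ with $\nm{e}_2\leq\varepsilon$, and let $x^k=x_{T_0}$, $|T_0|\leq k$, be a best block $k$-sparse approximation of $x$. Write $|\tilde T|=\rho k$ and $|\tilde T\cap T_0|=\alpha\rho k$, and put $\gamma=\omega+(1-\omega)(1+\rho-2\alpha\rho)^{q}$. If
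\begin{align}
D:=L-a^{-q}\gamma U>0, \label{cond}
\end{align}
then every solution $x^\sharp$ of (\ref{min}) satisfies
\begin{align}
\nm{x^\sharp-x}_2\leq C_1\frac{\Big(\omega\nm{x-x^k}_{2,p}^p+(1-\omega)\nm{x_{\tilde T^c\cap T_0^c}}_{2,p}^p\Big)^{1/p}}{k^{1/p-1/2}}+C_2\varepsilon, \label{bound}
\end{align}
where $C_1=2^{2/p-1}a^{1/2-1/p}(U/D)^{1/p}$ and $C_2=m^{1/p-1/2}(2/D)^{1/p}$.
\end{theorem}

\noindent
{\bf Remark 1.} Multiplying (\ref{cond}) by $a^q/\gamma$ turns it into the condition of \cite[Theorem 1]{zy},
\begin{align*}
\delta_{ak}+\frac{a^{1-p/2}}{\gamma}\delta_{(a+1)k}<\frac{a^{1-p/2}}{\gamma}-1.
\end{align*}
The form (\ref{cond}) also covers $\gamma=0$. The further assumptions made there, $a\in\mathbb{Z}$, $a>1$ and $a\geq(1-\alpha)\rho$, are not needed.\\

\noindent
{\bf Remark 2.} The explicit constants in \cite[Remark 2]{zy} equal
\begin{align*}
C_1\big(1+(L/U)^{1/p}\big)\qquad\text{and}\qquad C_2\big(1+(a^{-q}\gamma)^{1/p}\big).
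\end{align*}
Hence Theorem 1 contains the result of Zhou and Yu, including its constants.\\

\noindent
{\bf Proof.} Since $p\leq1$, both $\nm{\cdot}_p^p$ and $\nm{\cdot}_2^p$ obey the triangle inequality.

a) We first show that, if $L>0$, then for every $h\in\mathbb{R}^N$ and every $T$ with $|T|\leq k$,
\begin{align}
L\nm{h}_2^p\leq\nm{Ah}_p^p+U(ak)^{-q}\nm{h_{T^c}}_{2,p}^p. \label{key}
\end{align}
By homogeneity, it suffices to assume that the right side is at most $L$ and to prove $\nm{h}_2\leq1$.

List $T^c$ in order of decreasing $\nm{h[i]}_2$ and cut the list into groups $T_1,T_2,\dots$ of $ak$ indices. The last nonempty group may be shorter, and later groups are empty. Put $b_j=(ak)^{-q}\nm{h_{T_j}}_{2,p}^p$, so that $b_1\geq b_2\geq\cdots$. Our assumption reads $\nm{Ah}_p^p+U\sum_jb_j\leq L$, and in particular $\sum_jb_j\leq1$. For $i\in T_{j+1}$, the number $\nm{h[i]}_2^p$ is at most the corresponding average over $T_j$, which is $(ak)^{-p/2}b_j$. Hence
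\begin{align}
\nm{h_{T_{j+1}}}_2^2\leq\big((ak)^{-p/2}b_j\big)^{2/p-1}\nm{h_{T_{j+1}}}_{2,p}^p=b_j^{2/p-1}b_{j+1}. \label{group}
\end{align}
By the weighted arithmetic-geometric mean inequality, $\nm{h_{T_{j+1}}}_2^p\leq(1-\frac p2)b_j+\frac p2b_{j+1}$. Applying Definition 1 to the terms of $Ah_{T\cup T_1}=Ah-\sum_{j\geq1}Ah_{T_{j+1}}$, we get
\begin{align*}
L\nm{h_{T\cup T_1}}_2^p\leq\nm{Ah}_p^p+U\Big(\sum_{j\geq1}b_j-\frac p2b_1\Big)\leq L\Big(1-\frac p2b_1\Big).
\end{align*}
The right side of (\ref{group}) is at most $b_1b_{j+1}$, because $b_j\leq b_1\leq1$ and $2/p-1\geq1$. Therefore
\begin{align*}
\nm{h}_2^2\leq\Big(1-\frac p2b_1\Big)^{2/p}+b_1\sum_{j\geq2}b_j\leq\exp(-b_1)+b_1(1-b_1)\leq1,
\end{align*}
since $\exp(-t)\leq1-t+t^2/2$ for $t\geq0$. This proves (\ref{key}).

b) Now let $h=x^\sharp-x$, and let $\sigma=\sum_{i\notin T_0}w_i\nm{x[i]}_2^p$, which is the expression in parentheses in (\ref{bound}). Define
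\begin{align}
c_i=w_i\quad(i\in T_0),\qquad c_i=1-w_i\quad(i\notin T_0). \label{c}
\end{align}
In terms of indicator vectors, $c=\omega\mathbf{1}_{T_0}+(1-\omega)\mathbf{1}_{S}$, where $S$ is the symmetric difference of $T_0$ and $\tilde T$. As $|S|\leq(1+\rho-2\alpha\rho)k$, the triangle inequality in $\ell_{1/q}$ gives $\nm{c}_{1/q}\leq\gamma k^q$.

The difference $\nm{x^\sharp[i]}_2^p-\nm{x[i]}_2^p$ is at least $-\nm{h[i]}_2^p$, and also at least $\nm{h[i]}_2^p-2\nm{x[i]}_2^p$. We use the first bound on $T_0$ and the second on $T_0^c$. Since $x$ is feasible for (\ref{min}),
\begin{align*}
0\geq\sum_{i=1}^nw_i\big(\nm{x^\sharp[i]}_2^p-\nm{x[i]}_2^p\big)\geq\nm{h_{T_0^c}}_{2,p}^p-\sum_{i=1}^nc_i\nm{h[i]}_2^p-2\sigma.
\end{align*}
H\"older's inequality with exponents $1/q$ and $2/p$ now yields $\nm{h_{T_0^c}}_{2,p}^p\leq\gamma k^q\nm{h}_2^p+2\sigma$. It also yields $\nm{Ah}_p^p\leq m^q\nm{Ah}_2^p\leq m^q(2\varepsilon)^p$. Substituting these in (\ref{key}) with $T=T_0$, we obtain
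\begin{align*}
D\nm{h}_2^p\leq2U(ak)^{-q}\sigma+m^q(2\varepsilon)^p.
\end{align*}
This implies (\ref{bound}), because $(u+v)^{1/p}\leq2^{1/p-1}(u^{1/p}+v^{1/p})$ for $u,v\geq0$. \hfill$\square$\\

The proof used only that $x^\sharp$ is feasible and that its objective value does not exceed that of $x$. When $\sigma=\varepsilon=0$, every such vector must equal $x$, and we recover \cite[Corollary 1]{zy}.

\begin{cor}
If $x$ is block $k$-sparse, $y=Ax$, and (\ref{cond}) holds, then $x$ is the only solution of (\ref{min}) with $\varepsilon=0$.
\end{cor}

\noindent
{\bf Remark 3.} Apart from the bounds $L$ and $U$ on sparse vectors, part a) uses only that $z\mapsto\nm{Az}_p^p$ is subadditive and absolutely homogeneous of degree $p$. The same is true of $z\mapsto\nm{Az}_2^p$. So Theorem 1 also holds for the conventional block restricted isometry constants $\delta'_k$, with $L=(1-\delta'_{(a+1)k})^{p/2}$ and $U=(1+\delta'_{ak})^{p/2}$, and without the power of $m$ in $C_2$. For $p=1$ and blocks of length one, this gives the recovery theorem of \cite{fmsy}.

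\section{Arbitrary Weights}
In this section, the weights in (\ref{min}) are any numbers $w_i\in[0,1]$. This extension is raised as a question in \cite[Section 6]{zy}; for $\ell_1$ minimization under the conventional RIP it was carried out in \cite{nsw}. Here it needs no further argument.

\begin{theorem}
Let $x$, $y$ and $T_0$ be as in Theorem 1. For $w\in[0,1]^n$, put
\begin{align*}
\gamma_w=k^{-q}\nm{w-\mathbf{1}_{T_0^c}}_{1/q},\qquad\sigma=\sum_{i\notin T_0}w_i\nm{x[i]}_2^p.
\end{align*}
Define $D$, $C_1$ and $C_2$ with $\gamma_w$ in place of $\gamma$. If $D>0$, then every solution $x^\sharp$ of (\ref{min}) satisfies
\begin{align*}
\nm{x^\sharp-x}_2\leq C_1k^{1/2-1/p}\sigma^{1/p}+C_2\varepsilon.
\end{align*}
\end{theorem}

\noindent
{\bf Remark 4.} For the weights of Theorem 1 we have $\gamma_w\leq\gamma$. If $|T_0|=k$, then
\begin{align*}
\gamma_w^{1/q}=1-\alpha\rho+\alpha\rho\,\omega^{1/q}+(1-\alpha)\rho\,(1-\omega)^{1/q}.
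\end{align*}
For $\rho>0$ and $0<\alpha<1$, this convex function of $\omega$ is smallest where its derivative vanishes, that is, where $\omega/(1-\omega)=((1-\alpha)/\alpha)^{2/p-1}$. The sufficient condition is thus weakest at an intermediate weight, whereas $\gamma$ is affine in $\omega$. For $p=1$, the same quantity and its minimizer $\omega=1-\alpha$ occur in the analysis of Gaussian matrices by Mansour and Saab \cite[Theorem 13 and Remark 13.2]{ms}.\\

\noindent
{\bf Proof.} Part b) above used the special form of the weights only to express $\sigma$ and to bound $\nm{c}_{1/q}$. For general weights, (\ref{c}) gives $\nm{c}_{1/q}=\gamma_wk^q$. \hfill$\square$

\section{From Block $p$-RIP to Weighted Block $p$-NSP}
The implication from the block $p$-RIP to the weighted block $p$-NSP has a proof of its own in \cite[Theorem 3]{zy}. It can be read off from (\ref{key}), with the same constant.

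\begin{theorem}
Let $s\geq0$, and suppose that (\ref{cond}) holds with $\gamma=\omega+(1-\omega)(s/k)^q$. Then $C=a^{-q}\gamma U/L$ is less than $1$, and
\begin{align*}
\omega\nm{h_T}_{2,p}^p+(1-\omega)\nm{h_S}_{2,p}^p\leq C\nm{h_{T^c}}_{2,p}^p
\end{align*}
whenever $Ah=0$, $|T|\leq k$ and $|S|\leq s$.
\end{theorem}

\noindent
{\bf Proof.} Condition (\ref{cond}) gives $L>0$ and $C<1$. By H\"older's inequality the left side is at most $\gamma k^q\nm{h}_2^p$, and by (\ref{key}) we have $\nm{h}_2^p\leq(U/L)(ak)^{-q}\nm{h_{T^c}}_{2,p}^p$. \hfill$\square$

\section{Conclusion}
We reduced the block $p$-RIP analysis of weighted mixed $\ell_2/\ell_p$ minimization to the inequality (\ref{key}), which concerns the matrix alone. Combined with H\"older's inequality, it gives the recovery theorem of \cite{zy} with fewer hypotheses and smaller constants, its extension to arbitrary weights, and the weighted null space property.

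We have not addressed whether condition (\ref{cond}) is sharp. Any reduction of the coefficient of the tail term in (\ref{key}) would improve all three theorems at once.

\end{document}
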